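# Testing Monotonicity: A Proof by Majority Vote

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Goldreich, Goldwasser, Lehman, Ron and Samorodnitsky that monotonicity of a function $f:\{0,1\}^n\to\{0,1\}$ can be tested by inspecting $n/\epsilon$ random edges of the cube. The proof shows that $f$ can be made monotone by changing no more values than it has violated edges, which is the optimal bound.

The argument repairs the two halves of the cube separately, and then settles all conflicts between them by a single *majority vote*. It uses no sorting and no matchings, and it never bounds the number of new violations that a repair creates.

## 1. Introduction

This note concerns the analysis of the basic test for monotonicity of Boolean functions. For $x,y\in\{0,1\}^n$, write $x\preceq y$ if $x_i\le y_i$ for all $i$. A function $f:\{0,1\}^n\to\{0,1\}$ is *monotone* if $x\preceq y$ implies $f(x)\le f(y)$. Let $\epsilon_{\rm M}(f)$ be the least fraction of the values of $f$ that must be changed in order to make it monotone.

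A *tester for monotonicity* receives a parameter $\epsilon>0$ and may query $f$. It must accept with probability at least $2/3$ when $f$ is monotone, and reject with probability at least $2/3$ when $\epsilon_{\rm M}(f)>\epsilon$.

### 1.1. The edge test

An *edge* is a pair $(x,y)$ in which $y$ is obtained from $x$ by changing one $0$ to a $1$. The function $f$ *violates* this edge if $f(x)=1$ and $f(y)=0$. Goldreich et al. [4] proposed the following test.

**Algorithm 1.** Given $n\ge1$, $\epsilon>0$ and oracle access to $f$, perform $\lceil n/\epsilon\rceil$ independent trials, each as follows.

1. Choose an edge uniformly, by choosing a random string and a random coordinate to flip.
2. Query $f$ at both endpoints, and *reject* if $f$ violates the edge.

If no trial rejects, *accept*.

**Theorem 1.** *Algorithm 1 accepts every monotone function with probability $1$, and rejects every $f$ with $\epsilon_{\rm M}(f)>\epsilon$ with probability at least $2/3$.*

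One trial rejects with probability $\delta_{\rm M}(f)$, defined as the fraction of edges that $f$ violates. The substance of Theorem 1 is therefore a lower bound on this fraction.

**Theorem 2.** *Every $f:\{0,1\}^n\to\{0,1\}$, where $n\ge 1$, satisfies*

$$\delta_{\rm M}(f)\;\ge\;\frac{2\,\epsilon_{\rm M}(f)}{n}.$$

Theorem 2 of [4] is this inequality without the factor $2$. The sharper form is also known (see Subsection 1.3), and the contribution of this note is the proof.

### 1.2. Techniques

The proof in [4] sorts $f$ along one dimension after another, and pays for each violated edge that it meets. It must therefore show that sorting along one dimension does not increase the number of violated edges along any other. This is the heart of that proof [4, Lemma 7], and it rests on a case analysis of $2\times2$ matrices.

The proof below needs no statement of this kind. We repair the two halves of the cube independently, and allow this to create any number of violated edges between them. We then give all endpoints of these edges one common value, namely the majority value of the *original* function on them.

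This leaves on average at most one disagreement with $f$ per edge. But an edge that became violated only through the repair already carries a disagreement with $f$. Hence the new violations cost nothing, and we pay only for those that $f$ had from the start.

### 1.3. Related work

Sorting has remained the standard tool for inequalities of this type. It is used by Khot, Minzer and Safra [5] for a stronger isoperimetric theorem, and by Ferreira Pinto [3] for real-valued functions. These works also use the fact that sorting does not increase the distance between two functions. One can base the analysis on that fact instead, but it is again an inequality about four values that has to be verified. Moreover, sorting changes both endpoints of a violated edge, and so loses the factor $2$. Chakrabarty and Seshadhri [2] analyze the test for arbitrary ordered ranges, by a longer argument with matchings and alternating paths.

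The constant $2$ is due to Raskhodnikova [7], according to Bhattacharyya [1], who gave another proof of it. I have not been able to consult the proofs in these two works. The comparison above does not cover them, and I cannot rule out an overlap with them.

The closest technique that I know is that of T. Pinto [6], in work on directed paths in the cube. Up to reversing the order, the two possible outcomes of our vote are his two one-sided compressions, and Item 1 of Lemma 3 below is essentially his Lemma 10. The idea that one of the two must succeed also appears there. He chooses between them so as not to increase a directed edge boundary, which requires following the edges in the other dimensions [6, Lemma 11]. Here the choice is made by agreement with $f$, and only points are counted.

### Organization

Section 2 fixes notation. Theorem 2 is proved in Section 3, and Theorem 1 is derived from it in Section 4. No outside results are used.

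## 2. Preliminaries

Let $D(f,g)$ be the number of points at which $f$ and $g$ disagree, and let $\Delta(f)$ be the set of edges that $f$ violates.

For $n\ge1$, the *halves* of $f$ are the functions $f_0(z)=f(0z)$ and $f_1(z)=f(1z)$ on $\{0,1\}^{n-1}$. The edges $(0z,1z)$ are called *crossing*, and no two of them share an endpoint. Let $C(f)$ be the set of crossing edges that $f$ violates. Then

$$|\Delta(f)|=|\Delta(f_0)|+|\Delta(f_1)|+|C(f)|. \tag{1}$$

## 3. Proof of Theorem 2

We show that every $f$ can be made monotone by at most $|\Delta(f)|$ changes. The inductive step is the following lemma, in which $h$ stands for $f$ after its two halves have been repaired.

**Lemma 3.** *Let $f,h:\{0,1\}^n\to\{0,1\}$, where $h_0$ and $h_1$ are monotone. Let $W$ be the set of endpoints of the edges in $C(h)$, and let $c\in\{0,1\}$ be a value that $f$ takes on at least half of $W$. Define $g$ to equal $c$ on $W$ and to equal $h$ elsewhere. Then:*

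1. *$g$ is monotone;*
2. *$D(f,g)\le D(f,h)+|C(f)|$.*

Before proving the lemma, we deduce the theorem. We claim, by induction on $n$, that for every $f$ there is a monotone $g$ with $D(f,g)\le|\Delta(f)|$. For $n=0$, take $g=f$. For $n\ge1$, the induction hypothesis gives monotone $h_0,h_1$ with $D(f_b,h_b)\le|\Delta(f_b)|$ for $b=0,1$. Apply Lemma 3 to the function $h$ having these halves. By Equation (1), the resulting monotone function $g$ satisfies

$$D(f,g)\le|\Delta(f_0)|+|\Delta(f_1)|+|C(f)|=|\Delta(f)|.$$

The cube has $n2^{n-1}$ edges, so $\epsilon_{\rm M}(f)\cdot2^n\le|\Delta(f)|=\delta_{\rm M}(f)\cdot n2^{n-1}$. This is Theorem 2.

**Proof of Lemma 3.**

*Item 1.* We obtain $g$ by replacing each pair $(h_0(z),h_1(z))$ that equals $(1,0)$ with $(c,c)$. That is,

$$(g_0,g_1)=\begin{cases}(h_0\wedge h_1,\;h_1)&\text{if }c=0,\\[2pt] (h_0,\;h_0\vee h_1)&\text{if }c=1.\end{cases}$$

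The AND and the OR of monotone functions are monotone. So both halves of $g$ are monotone and $g_0\le g_1$, which means that $g$ is monotone.

*Item 2.* Since $g=h$ outside $W$, it suffices to count disagreements with $f$ inside $W$. Let $m=|C(h)|$, so that $|W|=2m$. By the choice of $c$, the function $g$ has at most $m$ disagreements there. The function $h$ has at least $m-|C(f)|$, because it can agree with $f$ at both endpoints of an edge in $C(h)$ only if $f$ also violates that edge. ∎

**Comment.** No bound on $m$ was used, and none holds in terms of $|C(f)|$. For $n\ge2$, the function $f(x)=1-x_n$ violates no crossing edge. The constants $h_0\equiv1$ and $h_1\equiv0$ are optimal repairs of its halves, and together they violate every crossing edge. The vote removes all $2^{n-1}$ of these violations without increasing the distance from $f$.

**Comment.** The constant in Theorem 2 cannot be improved, as shown by an example from [4, Proposition 4]. The function $f(x)=1-x_1$ violates exactly the $2^{n-1}$ crossing edges, and each of these disjoint edges forces a change. Thus $\delta_{\rm M}(f)=1/n$ and $\epsilon_{\rm M}(f)=1/2$.

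## 4. Proof of Theorem 1

A monotone function violates no edge, and so is never rejected. If $\epsilon_{\rm M}(f)>\epsilon$, then $\delta_{\rm M}(f)>2\epsilon/n$ by Theorem 2. The probability that no trial rejects is then

$$(1-\delta_{\rm M}(f))^{\lceil n/\epsilon\rceil}\le e^{-\delta_{\rm M}(f)\,n/\epsilon}<e^{-2}<\frac13 .\qquad ∎$$

**Comment.** The number of trials may also be rounded down. Every function is within distance $1/2$ of a constant, so $\epsilon_{\rm M}(f)>\epsilon$ forces $n/\epsilon>2$. Hence $\lfloor n/\epsilon\rfloor\ge\frac23\cdot\frac n\epsilon$, and the acceptance probability is at most $e^{-4/3}<1/3$.

## References

[1] A. Bhattacharyya: A note on the distance to monotonicity of Boolean functions, *Electronic Colloquium on Computational Complexity*, Report TR08-012, 2008.

[2] D. Chakrabarty and C. Seshadhri: Optimal bounds for monotonicity and Lipschitz testing over the hypercube, *Electronic Colloquium on Computational Complexity*, Report TR12-030, 2012.

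[3] R. Ferreira Pinto Jr.: Directed Poincaré inequalities and $L^1$ monotonicity testing of Lipschitz functions, arXiv:2307.02193, 2023.

[4] O. Goldreich, S. Goldwasser, E. Lehman, D. Ron, and A. Samorodnitsky: Testing monotonicity, *Combinatorica*, **20**(3) (2000), 301–337.

[5] S. Khot, D. Minzer, and M. Safra: On monotonicity testing and Boolean isoperimetric-type theorems, *SIAM Journal on Computing*, **47**(6) (2018), 2238–2276.

[6] T. Pinto: The proofs of two directed paths conjectures of Bollobás and Leader, arXiv:1504.07079, 2015.

[7] S. Raskhodnikova: *Monotonicity Testing*, Master's thesis, MIT, 1999.
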